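# The shortest phase that the adaptive fused quantile method can recover in a linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive fused quantile method of Ciuperca and Maciak detects change-points with a fused group penalty whose weights are the jumps of a preliminary fit raised to the power $-\gamma$. Its selection theory requires the shortest phase to be much longer than $\sqrt n$. We determine how far this requirement can be relaxed. We assume a bounded, locally nondegenerate design of fixed dimension with an intercept, i.i.d. errors with a bounded density that is continuous and positive at the quantile, and a fixed number of changes of constant order. The critical length is $N_n=\{n(\log n)^{2\gamma}\}^{1/(2+2\gamma)}$. If the shortest phase is much longer than $N_n$, a suitably tuned estimator has Hausdorff error $O_{\mathbb P}(1)$. Otherwise no tuning, even a data-driven one, estimates both the locations and the coefficients consistently, provided that the changes bounding this phase do not point in the same direction. For centered covariates with a stable Gram matrix, we also find the exact size of the largest false jump of the preliminary fit and the limiting probability of a false detection under critical tuning.

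## 1 Introduction

This paper asks how unequal the phases of a linear quantile model may be if its change-points are to be found by an adaptive fused penalty. A long phase calls for a large penalty, since noise otherwise creates false changes in it. A short phase calls for a small one, since it is otherwise erased. Ciuperca and Maciak [3] introduced the adaptive fused quantile method. They observed that the conditions for their selection results (Theorem 4.4 and Corollary 4.1 there) force the longest and shortest phase lengths to satisfy
$$I_{\max}/I_{\min}^2\to0. \tag{1}$$

For least squares, change-point detection by a fused penalty is studied in [6], [8] and [10] for scalar signals, in [1] for vector signals, and in [9] for regression. Adaptive weights go back to [17], and their ability to remove false change-points is explored numerically in [5]. Procedures that penalize the number of changes can handle phases of length of order $\log n$ in the sub-Gaussian mean model [12]. The question here is therefore about what the fused method can do.

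The closest results on the size of false jumps are pointwise error bounds for the non-adaptive estimator. They are given in [16] for scalar signals and a general convex loss, and in a weaker form in [15] for vector means. An exact min-max formula for the scalar quantile fit is found in [4]. A lower bound for the adaptive method needs something different. Its weights depend on *single* jumps, so one must show that the preliminary fit makes a large false move at one index instead of spreading it over many.

We prove this for every design satisfying Assumption (A1) below. Under Assumptions (A1)–(A3) and (A5), it follows that (1) can be replaced by
$$I_{\max}(\log n)^{2\gamma}/I_{\min}^{2+2\gamma}\to0 \tag{2}$$
and by no weaker condition. For $\gamma=1$ the critical length is $n^{1/4}\sqrt{\log n}$. Unlike the results of [3], ours assume nothing about the number of estimated change-points. To our knowledge, condition (2), the constant in Theorem 3.1 and the limit law in Theorem 4.3 are new even for scalar signals.

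Section 2 gives the model and the assumptions. Section 3 treats the false jumps of the quantile fused estimator, and Section 4 treats the adaptive estimator. Section 5 contains an example. All proofs are in the appendix.

## 2 Model and assumptions

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $a_n\gg b_n$ when $a_n/b_n\to\infty$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Intervals are intervals of integers, and $|J|$ is the cardinality of $J$. The abbreviation w.h.p. means "with probability tending to one".

Let $p\ge1$ and $\tau\in(0,1)$ be fixed, and consider
$$Y_i=x_i^\top\beta_i^*+\varepsilon_i,\qquad i=1,\dots,n,$$
with deterministic $x_i\in\mathbb R^p$. The change-points are $\mathcal A^*=\{t_1<\dots<t_K\}$, and we put $t_0=1$ and $t_{K+1}=n+1$. The $k$-th phase is $[t_{k-1},t_k)$. It has length $I_k$, and $\beta_i^*=\phi_k$ on it. Define
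$$\Delta_k=\phi_{k+1}-\phi_k,\qquad D_i=\min_{0\le k\le K+1}|i-t_k|,\qquad G_J=\sum_{i\in J}x_ix_i^\top .$$

**Assumptions:**

- **(A1)** We have $\|x_i\|\le1$, and the first coordinate of every $x_i$ is a constant $x^{(0)}>0$. There are $m_0>0$ and $r_0\ge1$ such that the smallest eigenvalue of $G_J$ is at least $m_0|J|$ whenever $|J|\ge r_0\log n$. The same bound holds whenever $|J|\ge r_0$ and $J$ starts at some $t_k$ or ends at some $t_k-1$.
- **(A2)** The errors are i.i.d. with distribution function $F$ and $F(0)=\tau$. They have a bounded density $f$ which is continuous at zero, and $f_0=f(0)>0$.
- **(A3)** The number $K\ge1$ is fixed, and the $\|\Delta_k\|$ are bounded away from zero and infinity.

We put $\sigma^2=\tau(1-\tau)$. By (A3), $I_{\max}$ is of order $n$. No moment of the errors is required.

The eigenvalue condition in [3] covers windows of a single observation, so as printed it can hold only for $p=1$. Assumption (A1) weakens it. Bounded i.i.d. covariates with a nonsingular second moment satisfy (A1), after rescaling, with probability close to one when $r_0$ is large. Continuity and positivity of $f$ at zero are additions to the error assumption of [3]. The identifiability assumption (A8) of [3] is not needed.

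## 3 False jumps of the quantile fused method

Let $\rho_\tau(z)=z(\tau-\mathbf 1_{\{z<0\}})$. For positive weights $w_i$, consider
$$\sum_{i=1}^n\rho_\tau(Y_i-x_i^\top\beta_i)+\sum_{i=2}^n w_i\|\theta_i\|,\qquad \theta_i=\beta_i-\beta_{i-1}. \tag{3}$$
A fit has a *jump* at $i$ if $\theta_i\ne0$. Minimizers need not be unique, and all statements hold for any choice of them.

The quantile fused estimator $\check\beta$, with differences $\check\theta_i$, minimizes (3) with $w_i=\Lambda$. In the notation of [3], $\Lambda=n\lambda_n$. The size of its largest false jumps turns out to be
$$s_n=\frac{\tau(1-\tau)}{4f_0}\,\frac{\log(n/\Lambda^2)}{\Lambda}.$$
For the exact constant we use one more assumption.

- **(A4)** There are integers $r_n=n^{o(1)}$ and a matrix $\Sigma$ with $\Sigma_{1j}=0$ for $j\ge2$, such that $G_J/r_n\to\Sigma$ uniformly over intervals of length $r_n$.

This holds for $p=1$, for centered periodic covariates, and almost surely for centered bounded i.i.d. covariates.

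**Theorem 3.1.** *Assume (A1)–(A3), fix $c_0\in(0,1/4)$, and let $n^{c_0}\le\Lambda\le n^{1/2-c_0}$.*

*(i) We have $\max\{\|\check\theta_i\|:D_i\ge\Lambda^2\}\le(1+o_{\mathbb P}(1))s_n$.*

*(ii) There is $\alpha_0\in(0,1]$ with the following property. For each $\alpha\in(0,\alpha_0)$ there is $\nu>0$ such that, w.h.p., every interval of length $n^{1-\nu}$ contains an index $i$ with $D_i\ge\Lambda^2$ and $\|\check\theta_i\|_\infty\ge\alpha s_n$. This holds simultaneously for all $\Lambda$ in the stated range.*

*(iii) Under (A4), one can take $\alpha_0=1$.*

Under (A4), the largest jump with $D_i\ge\Lambda^2$ is thus $(1+o_{\mathbb P}(1))s_n$ in either norm. The constant depends neither on $p$ nor on $\Sigma$.

## 4 Critical phase length for the adaptive fused quantile method

Fix $\gamma>0$. The adaptive estimator $\hat\beta$ minimizes (3) with
$$w_i=\Lambda\,\max(\|\check\theta_i\|_\infty,d_n)^{-\gamma},\qquad 0<d_n\le1.$$
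As in [3], both steps use the same $\Lambda$. Let $\hat{\mathcal A}$ be the set of jumps of $\hat\beta$, and let $\hat\phi_k$ be its value at the midpoint $t_{k-1}+\lfloor I_k/2\rfloor$. Write $d_H$ for the Hausdorff distance, and put
$$N_n=\{n(\log n)^{2\gamma}\}^{1/(2+2\gamma)},\qquad W_n=\Lambda\max(d_n,\Lambda^{-1}\log n)^{-\gamma}.$$

The first theorem gives the positive result.

**Theorem 4.1.** *Assume (A1)–(A3). If $d_n\to0$, $\Lambda\ll I_{\min}$ and $W_n\gg\sqrt n$, then*
$$d_H(\hat{\mathcal A},\mathcal A^*)=O_{\mathbb P}(1),\qquad \|\hat\phi_k-\phi_k\|=O_{\mathbb P}\big(\Lambda/I_k+I_k^{-1/2}\big),\quad k=1,\dots,K+1.$$
*The conditions hold if $d_n=1/n$ and $N_n\ll\Lambda\ll I_{\min}$.*

In particular $|\hat{\mathcal A}|=O_{\mathbb P}(1)$, and grouping the estimates within a slowly growing distance leaves exactly $K$ groups w.h.p. The coefficient rate is also free of the diverging factor $\max(d_n,b_n)^{-\gamma}$ in Theorem 4.2 of [3].

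For the converse we exclude a short step in a straight staircase, which the fused penalty has no incentive to erase.

- **(A5)** Some phase of length $I_{\min}$ is the first or the last one, or is bounded by two changes $\Delta_{k-1},\Delta_k$ whose angle is bounded away from zero.

Say that the estimator *recovers the model with accuracy $\delta$* if $d_H(\hat{\mathcal A},\mathcal A^*)<I_{\min}/4$ and $\max_k\|\hat\phi_k-\phi_k\|\le\delta$. Let $\Phi$ be the standard normal distribution function. The events in the next theorem are unions over tuning parameters and minimizers, so they cover every data-driven rule. Their probabilities may be read as outer probabilities.

**Theorem 4.2.** *Assume (A1)–(A3). There are constants $C,\delta>0$ such that the following holds for every $M>0$.*

*(i) The probability that, for some $\Lambda\le MN_n$ and some $d_n$, the fit $\hat\beta$ has no jump in the middle third of the longest phase is at most*
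$$2\Phi(CM^{1+\gamma})-1+o(1). \tag{4}$$

*(ii) If (A5) holds and $I_{\min}\le MN_n$, the probability that some $\Lambda>0$ and some $d_n$ recover the model with accuracy $\delta$ is also at most (4).*

The limit in (4) is less than one for every $M$ and tends to zero with $M$. Part (i) remains true when the two steps use different parameters, both at most $MN_n$. Theorems 4.1 and 4.2 give the main result.

**Corollary 4.1.** *Assume (A1)–(A3) and (A5). A deterministic or data-driven tuning for which $d_H(\hat{\mathcal A},\mathcal A^*)=o_{\mathbb P}(I_{\min})$ and $\max_k\|\hat\phi_k-\phi_k\|=o_{\mathbb P}(1)$ exists if and only if $I_{\min}\gg N_n$, that is, if and only if (2) holds.*

The last theorem describes the transition when $\Lambda$ is of order $N_n$. Let $\mathbb B$ be a standard Brownian bridge in $\mathbb R^p$.

**Theorem 4.3.** *Assume (A1)–(A4). Suppose that $\Lambda/N_n\to\varrho\in(0,\infty)$, $d_n\le s_n$, $I_{\min}\gg N_n$ and $I_k/n\to\pi_k$. For every $R_n\to\infty$ with $R_n\le\Lambda$,*
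$$\mathbb P\big[d_H(\hat{\mathcal A},\mathcal A^*)\le R_n\big]\to\prod_{k=1}^{K+1}\mathbb P\Big[\sqrt{\pi_k}\sup_{0\le t\le1}\|\Sigma^{1/2}\mathbb B(t)\|\le z\Big],\qquad z=\frac{\varrho^{1+\gamma}}{\sigma}\Big(\frac{4(1+\gamma)f_0}{\gamma\sigma^2}\Big)^{\gamma}.$$

**Remark 4.1.** Before forming the weights, [3] merges preliminary jumps that are asymptotically at bounded distance. Suppose that this is done for groups of diameter at most a fixed $r$, and that $\Lambda\ge4r$. By Lemma A.1, the jumps in a group have positive inner products. The norm of their sum is therefore between the largest norm in the group and $r+1$ times that norm. The proofs of Theorems 4.1 and 4.2 are unaffected by bounded factors in the preliminary jumps and bounded shifts of their positions. Both theorems thus hold for this version when $\Lambda\ge4r$.

## 5 Regression example

Take $x_i=2^{-1/2}(1,(-1)^i)^\top$, standard Cauchy errors, $\tau=1/2$ and $\gamma=1$. Let the coefficient vector move by a fixed amount at $\lfloor n/2\rfloor$ and return after $I=o(n)$ observations. All five assumptions hold, and $N_n=n^{1/4}\sqrt{\log n}$.

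If $I\sim n^{1/3}$, condition (1) fails, but $\Lambda=n^{0.3}$ and $d_n=1/n$ give Hausdorff error $O_{\mathbb P}(1)$. For the same signal and $\Lambda\sim\varrho N_n$, the limit in Theorem 4.3 is
$$\mathbb P\big[\sup\nolimits_t\|\mathbb B(t)\|\le128\varrho^2/\pi\big]^2,$$
the square of a Kiefer distribution function [7]. If $I\sim n^{1/4}$, the probability that any tuning recovers the model tends to zero. Finally, for every $I$, the choice $\lambda_n=n^{-1}(\log n)^{5/2}$ suggested in [3] w.h.p. produces a false change-point at distance of order $n$ from the true ones.

## Appendix A: Proofs

Assumptions (A1)–(A3) are in force throughout. For a fit $\beta$, put $e_i=\beta_i-\beta_i^*$. A *score at $e_i$* is a number
$$\psi_i\in\big[\mathbf 1_{\{\varepsilon_i<x_i^\top e_i\}}-\tau,\ \mathbf 1_{\{\varepsilon_i\le x_i^\top e_i\}}-\tau\big].$$
Scores are monotone: $(\psi_i-\psi_i')x_i^\top(e_i-e_i')\ge0$ whenever $\psi_i'$ is a score at $e_i'$. Put
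$$\zeta_i=\mathbf 1_{\{\varepsilon_i\le0\}}-\tau,\qquad \xi_i=x_i\zeta_i,\qquad S_l=\sum_{i<l}\xi_i .$$
Since $\zeta_i$ is a score at zero, $\psi_ix_i^\top e_i\ge\xi_i^\top e_i$.

For $J=[a,b]$, let $V_J(e)=\sum_{a<i\le b}\|e_i-e_{i-1}\|$. For arbitrary vector sequences, summation by parts gives
$$u_{b+1}^\top e_b-u_a^\top e_a=\sum_{i\in J}(u_{i+1}-u_i)^\top e_i+\sum_{a<i\le b}u_i^\top(e_i-e_{i-1}), \tag{5}$$
$$\Big|\sum_{i\in J}z_i^\top e_i\Big|\le\max_{J'\subset J}\Big\|\sum_{i\in J'}z_i\Big\|\,\big(\|e_a\|+V_J(e)\big). \tag{6}$$

### A.1 Auxiliary lemmas and their proofs

**Lemma A.1.** *If $\beta$ minimizes (3), there are scores $\psi_i$ at $e_i$ such that $u_l=\sum_{i<l}x_i\psi_i$ satisfies $u_1=u_{n+1}=0$, $\|u_l\|\le w_l$, and $u_l=w_l\theta_l/\|\theta_l\|$ at every jump. Moreover $\|u_{l+1}-u_l\|\le1$.*

**Proof.** These are the Karush–Kuhn–Tucker conditions. Stationarity in $\beta_i$ reads $x_i\psi_i+u_i-u_{i+1}=0$, where $u_i$ is a subgradient of $w_i\|\cdot\|$ at $\theta_i$. ∎

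Let $\kappa=(m_0/32)^{1/2}$, and fix a finite $\kappa$-net $\mathcal V$ of the unit sphere. For $v\in\mathcal V$ and $s\in(0,1]$, put
$$n_J(v,s)=\#\{i\in J:\ |x_i^\top v|\ge4\kappa,\ 0<\varepsilon_i\operatorname{sgn}(x_i^\top v)<\kappa s\}.$$
If $|J|\ge r_0\log n$, at least $m_0|J|/2$ indices of $J$ satisfy $|x_i^\top v|\ge4\kappa$. For such $J$ we therefore have $\mathbb E\,n_J(v,s)\ge4c_1s|J|$, with a constant $c_1\in(0,1]$.

For $A\ge r_0\log n$ and $s_0\in[1/A,1]$, let $E(A,s_0)$ be the event that
$$\Big\|\sum_J\xi_i\Big\|\le\tfrac12\kappa c_1s|J|+A,\qquad n_J(v,s)\ge c_1s|J|-A \tag{7}$$
for all $s\in[s_0,1]$, all $v\in\mathcal V$ and all intervals $J$. We may also restrict $J$ to a given stretch of $n'$ indices. The deterministic lemmas below then apply within that stretch.

**Lemma A.2.** *(i) The event $E(A,s_0)$ fails with probability at most $C(1+n'/A^2)e^{-cs_0A}$.*

*(ii) There are $C_0\ge r_0$ and events $\Omega_n$ with $\mathbb P[\Omega_n]\to1$ on which the following hold.*

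- *$E(A,C_0A^{-1}\log n)$ occurs for every $A\in[C_0\log n,n]$.*
- *$\|\sum_J\xi_i\|\le C\sqrt{|J|\log n}$ for every $J$.*
- *For every $J$, every $\|y\|\le1$, every $\delta\in[0,2]$ and all scores at vectors with $\|e_i-y\|\le\delta$,*
$$\Big\|\sum_J x_i\{\psi_i-\zeta_i-F(x_i^\top y)+\tau\}\Big\|\le C\big(\sqrt{\|y\||J|\log n}+\delta|J|+\log n\big). \tag{8}$$

**Proof.** (i) The second inequality in (7) is trivial when $|J|<r_0\log n$. By monotonicity in $s$, it suffices to bound the deviations of both sums from their means by $c(s|J|+A)$ for $s=2^js_0\le1$.

Cut the stretch into blocks of length $\ell=\lceil A/s\rceil$. The intervals that start in a given block and have $k\ell\le|J|<(k+1)\ell$ all lie within $(k+2)\ell$ consecutive indices. By Hoeffding's maximal inequality, one of them violates the bound with probability at most $Ce^{-c(k+1)sA}$. Now sum over $k\ge0$, over the at most $1+(n'/A^2)sA$ blocks, and over $j$.

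(ii) The first assertion follows from (i), applied to $E(A,C_0\log n/(2A))$ with $A=2^jC_0\log n$. The second is Hoeffding's inequality.

For (8), let $y'$ range over a $1/n$-net of the unit ball. The variables $\mathbf 1_{\{\varepsilon_i\le x_i^\top y'\}}-\mathbf 1_{\{\varepsilon_i\le0\}}$ have variance at most $C\|y'\|$. Bernstein's inequality and a union bound give (8) for $y=e_i=y'$ and $\psi_i=\mathbf 1_{\{\varepsilon_i\le x_i^\top y'\}}-\tau$. A general score differs from this one only if $|\varepsilon_i-x_i^\top y'|\le\delta+1/n$. Applying Bernstein's inequality again, with $\delta$ on a grid of mesh $1/n$, bounds the number of such $i\in J$ by $C(\delta|J|+\log n)$. ∎

**Lemma A.3.** *There are $c_2\in(0,1]$ and $C_2\ge1$ with the following property. On $E(A,s_0)$, if $s\in[s_0,1]$ and $\|e_i\|\ge s$ on $J=[a,b]$, then all scores satisfy*
$$\sum_J\psi_ix_i^\top e_i\ge c_2s|J|\min_J\|e_i\|-C_2A\big(\|e_a\|+V_J(e)\big).$$

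**Proof.** Going from left to right, cut $J$ into maximal pieces $P$ with $V_P(e)\le\kappa\|y_P\|$, where $y_P$ is the first value of $e$ on $P$. By maximality,
$$\sum_P\|y_P\|\le\|e_a\|+2V_J(e)/\kappa .$$
Choose $v\in\mathcal V$ within $\kappa$ of $y_P/\|y_P\|$. The terms $(\psi_i-\zeta_i)x_i^\top e_i$ are nonnegative. If $i$ is counted by $n_P(v,s)$, then $\varepsilon_i$ lies strictly between $0$ and $x_i^\top e_i$, so the term equals $|x_i^\top e_i|\ge2\kappa\|y_P\|$. By (6) and (7),
$$\sum_P\psi_ix_i^\top e_i\ge\|y_P\|\big\{2\kappa(c_1s|P|-A)-\kappa c_1s|P|-2A\big\}\ge\|y_P\|(\kappa c_1s|P|-3A).$$
Summing over $P$ proves the lemma. ∎

The next lemma is a maximum principle. It plays the role that the level-set argument of [16] plays for scalar signals. It requires no upper bound on the weights.

**Lemma A.4.** *Let $\beta$ minimize (3), let $[a,b]$ lie in one phase, and suppose that $E(A,s_0)$ occurs. Suppose that every jump in $(a,b]$ has weight at least $W\ge20C_2A$. Put $U=\max(\|u_a\|,\|u_{b+1}\|)$ and $\ell_i=1+\min(i-a,b-i)$. If $i\in[a,b]$, $s\in[s_0,1]$ and $\|e_i\|\ge2s$, then*
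$$(c_2s\ell_i/2-C_2A)\|e_i\|\le2U\max_{[a,b]}\|e_l\|. \tag{9}$$
*If also $U\le A$, then $s\ell_i\le C_3A$, where $C_3=2(C_2+2)/c_2$.*

**Proof.** Let $m=\|e_i\|$. Let $J=[a',b']$ be the largest subinterval of $[a,b]$ that contains $i$ and on which $\|e_l\|\ge m/2$. Put $V=V_J(e)$, $\Gamma_-=-u_{a'}^\top e_{a'}$ and $\Gamma_+=u_{b'+1}^\top e_{b'}$. By (5), Lemma A.1 and Lemma A.3,
$$\Gamma_-+\Gamma_+\ge\tfrac9{10}WV+(c_2s|J|/2-C_2A)m\ge\tfrac9{10}WV-\tfrac1{20}Wm. \tag{10}$$

If $b'<b$, then $\|e_{b'}+\theta_{b'+1}\|<m/2\le\|e_{b'}\|$. The ray from $e_{b'}$ in the direction $u_{b'+1}$ therefore enters the ball of radius $m/2$, and
$$\Gamma_+\le-W\big(\|e_{b'}\|^2-m^2/4\big)^{1/2}\le0 .$$
The analogous bound holds for $\Gamma_-$ if $a'>a$.

Suppose that both $a'>a$ and $b'<b$. Then (10) gives $V\le m/18$. Hence $\|e_{b'}\|\ge17m/18$ and $\Gamma_+\le-Wm/2$, contradicting (10).

Thus $J$ contains $a$ or $b$, and $|J|\ge\ell_i$. Moreover $\Gamma_-+\Gamma_+\le2U\max_J\|e_l\|\le2U(m+V)$. Both claims now follow from (10). ∎

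**Lemma A.5.** *There is $C_4$ with the following property on $\Omega_n\cap E(A,s_0)$. Let $\beta$ minimize (3), and let $J=[a,b]$ lie in one phase. Suppose that $\|u_a\|,\|u_{b+1}\|\le A$ and that all jumps in $(a,b]$ have weight at least $C_4A$.*

*(i) No jump in $(a,b]$ lies within $A/s_0$ of $a$ or of $b+1$.*

*(ii) If $(a,b]$ contains no jump and $s=\max(s_0,3C_3A/|J|)\le1$, then $\|e_a\|\le2s$.*

**Proof.** Part (ii) is Lemma A.4 at the midpoint of $J$.

For (i), let the first jump be at $a+j$ with $j\le A/s_0$, and put $s=3C_3A/j\ge s_0$. If $s>1$, then $\|u_{a+j}\|\le A+j\le CA$. If $s\le1$, Lemma A.4 at $a+\lfloor j/2\rfloor$ shows that the constant value of $e$ on $[a,a+j)$ has norm at most $2s$. Then (7), and (8) with $y=0$, again give $\|u_{a+j}\|\le CA$. For $C_4>\max(C,20C_2)$ this contradicts Lemma A.1. The last jump is treated in the same way. ∎

The next two lemmas concern the preliminary estimator, so $e_i=\check\beta_i-\beta_i^*$ in both.

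**Lemma A.6.** *On $\Omega_n$, for all large $n$ and all $\Lambda\ge C\log n$, we have $\max_i\|e_i\|\le C$. If also $\Lambda\le n$, then*
$$\|e_i\|\le C\big(\Lambda/D_i+\Lambda^{-1}\log n\big). \tag{11}$$

**Proof.** After subtracting $\phi_1$ from all coefficients, we may assume $\|\beta_i^*\|\le C$. Suppose that $m=\max_i\|\check\beta_i\|$ exceeds a large constant. Let $J$ be a maximal interval that contains a maximizing index and on which $\|\check\beta_i\|\ge m/2$. Put $V=V_J(\check\beta)$. Lemma A.3, with $s=1$ and $A=C_0\log n$, gives
$$\sum_J\psi_ix_i^\top\check\beta_i\ge\sum_J\psi_ix_i^\top e_i-C|J|\ge c|J|m-C_2A(2m+V).$$
Apply (5) to $\check\beta$. If $J=[1,n]$, we obtain $0\ge cnm-2C_2Am$, which is false. Otherwise, for $\Lambda\ge40C_2A$, the boundary terms add up to at least $\frac9{10}\Lambda V-\frac1{20}\Lambda m$. Both are nonpositive, because $u$ vanishes at the ends of the sample. As in the proof of Lemma A.4, $V\le m/18$, and the term at an interior end of $J$ is at most $-\Lambda m/2$. This contradiction proves the first claim.

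Let $\mathcal M(D)=\max\{\|e_i\|:D_i\ge D\}$, with value zero for an empty set. Take $A=\Lambda/(20C_2)$, $s\in[C_0A^{-1}\log n,1]$ and $\ell=\lceil10\Lambda/(c_2s)\rceil$. For $D\ge1$, inequality (9) on $[i-\ell,i+\ell]$ yields
$$\mathcal M(D+\ell)\le\max\{2s,\mathcal M(D)/2\}.$$
Using $s=1,\frac12,\frac14,\dots$ in turn gives $\mathcal M(C2^j\Lambda)\le C2^{-j}$ as long as $2^{-j}\ge C_0A^{-1}\log n$. This is (11). ∎

**Lemma A.7.** *Let $\log n\ll\Lambda\ll I_{\min}$ and $R_n\to\infty$. The largest $\|\check\theta_i\|$ at distance more than $R_n$ from $\mathcal A^*$ is $o_{\mathbb P}(1)$. For $k=1,\dots,K$, the reciprocal of $\max_{|i-t_k|\le R_n}\|\check\theta_i\|$ is $O_{\mathbb P}(1)$.*

**Proof.** Choose an integer $L$ with $\Lambda\ll L\ll\min(I_{\min},\Lambda^2)$. We may take $R_n\le L$ to be an integer. By (11), $e_i=o_{\mathbb P}(1)$ uniformly over $D_i\ge L$.

Let $V$ be the variation of $\check\beta$ on $[t_k-L,t_k+L]\cap[1,n]$, and put $\Delta_0=\Delta_{K+1}=0$. The partial sums of the $\xi_i$ on this window are $O_{\mathbb P}(\sqrt L)=o_{\mathbb P}(\Lambda)$. By (5), (6) and $\psi_ix_i^\top e_i\ge\xi_i^\top e_i$,
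$$\Lambda V\le\Lambda\|\Delta_k\|+o_{\mathbb P}(\Lambda)(1+V).$$
Thus $V\le\|\Delta_k\|+o_{\mathbb P}(1)$. This deals with the jumps near the ends of the sample.

For $1\le k\le K$, put $t=t_k$, $v=\Delta_k/\|\Delta_k\|$ and $v_i=u_i/\Lambda$. The jumps in the window add up to $\Delta_k+o_{\mathbb P}(1)$, so
$$\sum\|\check\theta_i\|\,\|v_i-v\|^2=2\Big(V-v^\top\sum\check\theta_i\Big)=o_{\mathbb P}(1).$$
By the Cauchy–Schwarz inequality, $e_i=g_iv+o_{\mathbb P}(1)$ uniformly for $t-L\le i<t$, where $g_i=\sum_{t-L<l\le i}\|\check\theta_l\|$.

Fix $\delta\in(0,1)$ and suppose that $g_{t-R_n}\ge2\delta$. The jumps at indices $i\le t-R_n$ with $g_i\ge\delta$ have total norm at least $\delta$. Hence one of them has $v_i=v+o_{\mathbb P}(1)$. Put $z_l=x_l^\top v$. Since $\|u_t\|\le\Lambda$ and scores are monotone,
$$0\ge v_i^\top(u_t-u_i)\ge\sum_{l=i}^{t-1}z_l\big(\mathbf 1_{\{\varepsilon_l\le\delta z_l/2\}}-\tau\big)-o_{\mathbb P}(t-i).$$
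For each fixed $i$, the sum has mean at least $c\delta\sum z_l^2\ge c\delta(t-i)$. By Hoeffding's inequality, its deviation from the mean is $o_{\mathbb P}(t-i)$ uniformly over $t-i\ge R_n$. The supposition therefore has probability tending to zero. The right side of $t$ is symmetric, and the first claim follows.

The jumps within $R_n$ of $t$ thus add up to $\Delta_k+o_{\mathbb P}(1)$, so w.h.p. one of them has norm at least $c/R_n$. The same holds for every more slowly diverging sequence, which proves the second claim. ∎

**Lemma A.8.** *Fix $c_0,M_0>0$ and let $L\ge n^{c_0}$. Let $J_1\subset J$ be intervals with $|J_1|\ge L$ and $|J|\le3L$. Suppose that $\Omega_n$ occurs, that $\|e_i-y\|\le1/L$ on $J$ for some $y$, and that*
$$\Big\|\sum_{J_1}x_i\psi_i\Big\|+\Big\|\sum_{J_1}\xi_i\Big\|\le M_0\sqrt L .$$
*Then, uniformly over intervals $J'\subset J$,*
$$\sum_{J'}x_i\psi_i=\sum_{J'}\xi_i+f_0G_{J'}y+o(\sqrt L).$$
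*In particular, if $J_2\subset J$ and the sums of $x_i\psi_i$ over $J_1$ and over $J_2$ have norm at most $U$, then*
$$Z(J_1,J_2):=\sum_{J_2}\xi_i-G_{J_2}G_{J_1}^{-1}\sum_{J_1}\xi_i$$
*has norm at most $(1+3/m_0)U+o(\sqrt L)$.*

**Proof.** If $\|y\|>1$, Lemma A.3 with $s=1/2$ gives $\sum_{J_1}\psi_ix_i^\top e_i\ge\|y\|(cL-C\log n)$. The left side is at most $M_0\sqrt L\|y\|+3$, so this case is impossible for large $n$.

For $\|y\|\le1$ we have $\sum_{J_1}x_i^\top y\,\{F(x_i^\top y)-\tau\}\ge cL\|y\|^2$. Hence (8) gives $\|y\|=O(L^{-1/2})$. Applying (8) to $J'$ and using the continuity of $f$ at zero gives the expansion. Eliminating $y$ between the expansions for $J_1$ and $J_2$ gives the last claim. ∎

The last lemma shows that the walk $S$ has a sharp tip with a probability that decays only like a small power. It is a discrete counterpart of the cone points of Brownian motion [2, 11]. From now on $v=(1,0,\dots,0)^\top$ and $X_l=v^\top S_l$. By (A1), $X$ is a centered random walk with i.i.d. steps.

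An interval $[a,a+T]$ has a *$\rho$-tip* at one of its points $i$ if
$$X_i-X_l\ge\rho\max\big(\sqrt{|l-i|},\|S_i-S_l\|\big)\quad\text{for all }l\in[a,a+T], \tag{12}$$
$$X_i-X_l\ge\max\big(2\sqrt T,\,4\rho\|S_i-S_l\|\big)\quad\text{for }l\in\{a,a+T\}. \tag{13}$$

**Lemma A.9.** *For every $\nu>0$ there are $\rho\in(0,1)$, $c>0$ and even integers $B,T_0$ such that every interval $[a,a+T]$ with $T=T_0B^j$ has a $\rho$-tip with probability at least $cT^{-\nu}$.*

**Proof.** Let $B$ be a large multiple of $4$, and let $T_0$ be large in terms of $B$. Take
$$\rho=\min\{1/(2B),\ x^{(0)}\min(\tau,1-\tau)/4\}.$$
An interval with $T_0$ steps has a tip if its first $T_0/2$ errors are negative and the others are positive. This has a fixed positive probability.

For the induction, cut an interval with $BT$ steps into $B$ parts with $T$ steps each. Choose one of the $B/2$ central parts, $[a',b']$. Require that it has a tip, at $i$ say. To the right of $b'$, require that
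$$X_l-X_{b'}\le\sqrt T,\qquad \|S_l-S_{b'}\|\le B\sqrt T$$
throughout, and that $X_l-X_{b'}\le-2\sqrt{BT}$ at the right endpoint. Impose the mirror conditions to the left of $a'$.

Each side has between $BT/4$ and $BT$ steps. By Donsker's theorem and the reflection principle, the two conditions on $X$ hold on a given side with probability at least $cB^{-1/2}$, where $c$ does not depend on $B$. By Hoeffding's maximal inequality, the condition on $S$ fails with probability at most $Ce^{-cB}$. For large $B$, each side therefore succeeds with probability at least $c'B^{-1/2}$, with $c'$ independent of $B$. The two sides and the central part are independent.

We check that $i$ is then a tip of the long interval. Put $h=X_i-X_{b'}\ge2\sqrt T$. For $l>b'$,
$$X_i-X_l\ge h/2\ge\rho\sqrt{BT},\qquad \|S_i-S_l\|\le h/(4\rho)+B\sqrt T\le h/(2\rho).$$
This gives (12). At the endpoint, $X_i-X_l\ge h+2\sqrt{BT}\ge h+4\rho B\sqrt T$, which gives (13). The left side is the same.

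The $B/2$ choices give disjoint events, because a tip is the unique maximizer of $X$ and is interior to its part. So the smallest probability of a tip at scale $BT$ is at least $c'^2/2$ times the smallest probability at scale $T$. It remains to choose $B$ with $B^{-\nu}\le c'^2/2$. ∎

### A.2 Proofs of the theorems and of Corollary 4.1

**Proof of Theorem 3.1.** Here $e=\check\beta-\beta^*$. Put $\bar s=\Lambda^{-1}\log n$ and $\bar\ell=\lceil\Lambda^2/\log n\rceil$. Then $s_n\asymp\bar s$ and $\bar s^2\bar\ell\sim\Lambda\bar s=\log n$.

We start with three facts that hold on $\Omega_n$, uniformly in $\Lambda$, in the region $D_i\ge\bar\ell$. By (11), $\|e_i\|\le C\bar s$ there. On an interval of length $c\bar\ell$, the partial sums of the $\xi_i$ have norm at most $\Lambda/2$. Hence (5) and (6) bound the variation of $e$ on it by $C\bar s$. For fixed $H\ge1$ and $|J|\le CH\bar\ell$, we therefore have
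$$\max_J\|e_i\|\le C\bar s,\qquad V_J(e)\le CH\bar s. \tag{14}$$

Cut such a $J$ into $O(\log n)$ pieces on which $e$ varies by at most $1/\Lambda$, and apply (8) to each piece. This gives
$$\sum_Jx_i\psi_i=\sum_J\xi_i+f_0\sum_Jx_ix_i^\top e_i+o(\Lambda). \tag{15}$$

Finally, apply (A1) on blocks of length $\lceil r_0\log n\rceil$, comparing $e$ with its first value on each block. The total error is $O(\bar s^2\log n)$, so every sequence satisfying (14) also satisfies
$$\sum_J\|e_i\|^2\le C\sum_J(x_i^\top e_i)^2+o(1). \tag{16}$$

*Proof of (i).* Fix $\eta\in(0,1)$ and an integer $H\ge1$. Put $\chi^2=2(1+\eta)\sigma^2\log(n/\Lambda^2)$. We claim that w.h.p., for all $J$ in the above region with $|J|\le3H\bar\ell$ and all sequences satisfying (14),
$$-\sum_J\xi_i^\top e_i\le\chi q+\eta\log n,\qquad\text{where } q^2=\sum_J(x_i^\top e_i)^2. \tag{17}$$

To see this, cut the sample into cells of length $\lceil\bar\ell/k\rceil$, with $k$ a large constant. Extend $e$ by zero outside $J$. On each cell, let $\tilde e$ be equal to the first value of $e$ on that cell. On $\Omega_n$,
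$$\Big|\sum\xi_i^\top(e_i-\tilde e_i)\Big|\le CHk^{-1/2}\log n,\qquad \sum\|e_i-\tilde e_i\|^2\le CH^2k^{-1}\log n .$$
The vector $(x_i^\top\tilde e_i)_i$ lies in one of $O(n/\bar\ell)$ deterministic subspaces of bounded dimension. By (A1), the unit vectors of these subspaces have coordinates $O(\bar\ell^{-1/2})$. Apply Bernstein's inequality on a fine finite net of such unit vectors. It shows that the projection of $(\zeta_i)_i$ on a given subspace has norm above $\chi$ with probability $O((n/\Lambda^2)^{-1-\eta/2})$. A union bound proves (17) for large $k$.

Combining (5), (6), (15) and (17) on $J=[a,b]$ gives
$$\Lambda V_J(e)+f_0q^2\le\Lambda(\|e_a\|+\|e_b\|)+\chi q+2\eta\log n. \tag{18}$$
Let $D_i\ge\Lambda^2$. On $[i-H\bar\ell,i+H\bar\ell]$, inequality (18) gives $q^2\le C\log n$, with $C$ independent of $H$ and $\eta$. By (16), this window contains indices $a<i\le b$ with $\|e_a\|,\|e_b\|\le C\bar s/\sqrt H$.

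Now use (18) on $[a,b]$. The triangle inequality gives $V_{[a,b]}(e)\ge2\|\check\theta_i\|-\|e_b-e_a\|$. Also
$$\chi q-f_0q^2\le\chi^2/(4f_0)=2(1+\eta)\Lambda s_n .$$
Hence $\|\check\theta_i\|\le(1+\eta)s_n+(\eta+C/\sqrt H)\bar s$. Since $\eta$ and $H$ are arbitrary, (i) follows.

*Proof of (ii) and (iii).* We construct a local event that forces one large jump, and show that it occurs in many windows.

*Step 1: a target fit.* The constant $\alpha_0$ is specified in (19) below. Fix $\alpha<\alpha'<\alpha_0$, and put
$$s=\alpha's_n,\qquad \vartheta=1-\alpha'/\alpha_0,\qquad \nu=c_0\vartheta/3 .$$
Take $\rho,B,T_0$ from Lemma A.9. By (14), and (8) with $y=0$, there is a constant $C_5$ such that, in the region $D_i\ge\bar\ell$,
$$\|e_i\|\le C_5s,\qquad \Big\|\sum_J(x_i\psi_i-\xi_i)\Big\|\le C_5s|J|+C\log n .$$
Let $T$ be the largest number $T_0B^j$ with $C_5s\sqrt T\le\rho/8$, so that $T\asymp s^{-2}$. Put $m_1=2(C_5+f_0+1)$. We will choose a small constant $\epsilon$ and then a large integer $H$. Constants in $O(\epsilon)$ may depend on $m_1$ but not on $H$.

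Put $\mu=(x^{(0)})^2$ and $\ell=\lceil4\Lambda/(f_0\mu s)\rceil\asymp\bar\ell$. Consider a window in the region $D_i\ge2\Lambda^2$, relabeled as $[-(H+1)\ell,(H+1)\ell]$. Define
$$\bar e_i=-sv/2\ \text{ on }[-\ell,0),\qquad \bar e_i=sv/2\ \text{ on }[0,\ell),\qquad \bar e_i=0\ \text{ elsewhere.}$$
Let $\bar u_i=\varphi(|i|)v$, where $\varphi$ is the following continuous function. It has $\varphi(0)=\Lambda$ and slope $-m_1s$ on $[0,\epsilon\ell]$, it is affine on $[\epsilon\ell,\ell]$, and it equals $-\Lambda$ from $\ell$ onwards. For small $\epsilon$, each $\bar u_i$ is a subgradient of $\Lambda\|\cdot\|$ at $\bar e_i-\bar e_{i-1}$. The noise increments that would produce this fit in (15) are
$$\bar\xi_i=\bar u_{i+1}-\bar u_i-f_0x_ix_i^\top\bar e_i .$$

*Step 2: the event and its probability.* On the inner interval $[-T/2,T/2]$, require a $\rho$-tip, at $i_*$ say. Require also that $|\varepsilon_l|>C_5s$ for $|l-i_*|\le\log^3n$. Given the signs of the errors, the second requirement has probability tending to one. By Lemma A.9, the inner event has probability at least $cn^{-\nu}$.

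Starting from the two ends of the inner interval, cut the rest of the window into blocks $P$ of a common length $r$ with $r_0\log n\le r=n^{o(1)}$. Under (A4), take $r$ to be a multiple of $r_n$. For $i\in P$ put
$$h_i=x_i^\top G_P^{-1}\sum_{l\in P}\bar\xi_l ,$$
and put $h_i=0$ on the incomplete outermost blocks, where $\bar\xi_i=0$. Let $\mathbb Q$ make the outer $\zeta_i$ independent with means $h_i$. Since $h_i=O(s)$, the $\mathbb Q$-means of the outer partial sums of the $\xi_i$ agree with the partial sums of the $\bar\xi_i$ up to $O(rs)=o(1)$.

We have $\sum h_i^2=\sum_P(\sum_P\bar\xi_l)^\top G_P^{-1}(\sum_P\bar\xi_l)$. The indices $|i|\le\epsilon\ell$ contribute $O(\epsilon\Lambda s)$. On the rest of $[-\ell,\ell)$,
$$\bar\xi_i=\pm\tfrac12f_0s\,(\mu v+x_ix_i^\top v)+O(\epsilon s).$$
By (A1), there is therefore $\alpha_0\in(0,1]$, depending only on $m_0$ and $x^{(0)}$, such that
$$\sum h_i^2\le8f_0\Lambda s\,\big(\alpha_0^{-1}+O(\epsilon)+o(1)\big). \tag{19}$$
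Under (A4) we have $\Sigma v=\mu v$, so the main contribution is asymptotic to $2\ell f_0^2\mu s^2\sim8f_0\Lambda s$. Then (19) holds with $\alpha_0=1$.

The outer event is the following. On each side and for every $j$, the sum of the first $j$ outer $\xi_i$ differs from its $\mathbb Q$-mean by at most
$$\min\big\{\tfrac12\sqrt T+sj,\ \Lambda(\log n)^{-1/4}\big\}. \tag{20}$$
We check that its $\mathbb Q$-probability is bounded below. The second bound in (20) holds with probability tending to one, by Kolmogorov's inequality. For the first, fix a large constant $C'$. Up to time $C'/s^2$, the centered walk stays in the ball of radius $\sqrt T/2$ with probability bounded below. Indeed, after rescaling, its subsequential limits are centered continuous Gaussian processes, and these give positive mass to every ball around zero. The subsequent increments are independent of this event. For large $C'$, Hoeffding's maximal inequality on dyadic ranges shows that, with probability at least $1/2$, their sum up to time $j$ has norm at most $sj$ for all $j>C'/s^2$.

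Under $\mathbb Q$, the log-likelihood ratio $\log(d\mathbb Q/d\mathbb P)$ has mean $(1+o(1))\sum h_i^2/(2\sigma^2)$ and variance $O(\log n)$. By (19) and the definition of $s_n$, the mean is at most $(\alpha'/\alpha_0+O(\epsilon)+o(1))\log(n/\Lambda^2)$. We now change measure, using Chebyshev's inequality and the independence of the inner and outer events. For small $\epsilon$, their intersection $\mathcal E$ satisfies
$$\mathbb P[\mathcal E]\ge cn^{-\nu}(n/\Lambda^2)^{-1+\vartheta/2}. \tag{21}$$

*Step 3: the fit is close to the target.* Work on $\mathcal E\cap\Omega_n$. All partial sums of $\xi_i-\bar\xi_i$ in the window are $o(\Lambda)$. On the outer parts this follows from (20). On the inner interval they are $O(\sqrt{T\log n}+sT)=o(\Lambda)$.

Put $e'=e-\bar e$ and $u'=u-\bar u$. By (15), the partial sums of $u'_{i+1}-u'_i-f_0x_ix_i^\top e'_i$ are $o(\Lambda)$. By monotonicity of subgradients, $u_i'^\top(e'_i-e'_{i-1})\ge0$. Hence (5), (6) and (16) give, for every $[a,b]$ in the window,
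$$\sum_{i=a}^b\|e'_i\|^2\le C\Lambda(\|e'_a\|+\|e'_b\|)+o(\log n).$$
On the whole window the right side is at most $C\log n$, with $C$ independent of $H$. So there are $a<-\ell$ and $b>\ell$ with $\|e'_a\|,\|e'_b\|\le Cs/\sqrt H$. Using these endpoints gives $\sum_{|i|\le\ell}\|e'_i\|^2\le Cs^2\ell/\sqrt H$.

For large $H$, we can therefore find $l_-\in[-\epsilon\ell,0)$ and $l_+\in[0,\epsilon\ell]$ with $\|e'_{l_\pm}\|\le\epsilon s$. Thus
$$\Big\|\sum_{l_-<l\le l_+}\check\theta_l-sv\Big\|\le2\epsilon s. \tag{22}$$
By (15), $u/\Lambda$ varies by $O(\epsilon)$ on $[-\epsilon\ell,\epsilon\ell]$. The directions $u_l/\Lambda$ of the jumps in (22) are therefore within $O(\epsilon)$ of each other, and hence within $O(\epsilon)$ of $v$. Choose $\epsilon$ so that they are within $\rho/2$ of $v$.

*Step 4: only the tip can carry a jump.* Suppose that there is a jump at $l\in(l_-,l_+]$ with $l\ne i_*$, and put $v'=u_l/\Lambda$. Since $\|u_{i_*}\|\le\Lambda$, we have $v'^\top(u_{i_*}-u_l)\le0$. Hence
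$$v'^\top(S_{i_*}-S_l)\le\big(C_5s|l-i_*|+C\log n\big)\,\mathbf 1_{\{|l-i_*|>\log^3n\}}. \tag{23}$$
The indicator appears because $\psi_j=\zeta_j$ for $|j-i_*|\le\log^3n$.

If $l$ is in the inner interval, (12) makes the left side of (23) at least $\frac12\rho\sqrt{|l-i_*|}$. The right side is at most $\frac14\rho\sqrt{|l-i_*|}$ for large $n$.

If $l$ is at distance $j\ge1$ from the inner interval, then (13), (20) and the slope of $\varphi$ make the left side at least
$$\sqrt T+(m_1/2-f_0)sj-\tfrac12\sqrt T-sj-o(1)=\tfrac12\sqrt T+C_5sj-o(1).$$
The right side is at most $\sqrt T/8+C_5sj+C\log n$.

Both cases are impossible. The sum in (22) therefore consists of a single jump, and $\|\check\theta_{i_*}\|_\infty\ge(1-2\epsilon)s$. We take $\epsilon$ so small that $(1-2\epsilon)\alpha'>\alpha$.

*Step 5: many windows.* An interval of length $n^{1-\nu}/2$ contains at least $n^{1-\nu}/\Lambda^2$ disjoint admissible windows, and their events $\mathcal E$ are independent. By (21) and $n/\Lambda^2\ge n^{2c_0}$, the probability that none of them occurs is at most $\exp(-cn^\nu)$.

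Take a union bound over all such intervals and over a geometric grid of $O(\log^2n)$ values of $\Lambda$ with ratio $1+1/\log n$. The event built for a grid value $\Lambda$ works for every $\Lambda'$ within this ratio. Indeed, multiplying $\bar u$ by $\Lambda'/\Lambda$ in Step 3 changes it by only $o(\Lambda)$. This proves (ii) and (iii). ∎

**Proof of Theorem 4.1.** Now $e$ and $u$ belong to $\hat\beta$. The hypotheses imply $\Lambda\gg\log n$. Let $R_n\to\infty$ be integers with $R_n\le\Lambda$. Call $[t_{k-1}+R_n,\,t_k-R_n-1]$ the *core* of phase $k$, with no trimming at the two ends of the sample. A jump is inside the core $[a,b]$ if it lies in $(a,b]$. The jumps inside cores are exactly those at distance more than $R_n$ from $\mathcal A^*$.

We prove three facts, using only $\log n\ll\Lambda\ll I_{\min}$ and $d_n\to0$.

*(a) At the ends of the cores, $\|u\|=O_{\mathbb P}(\Lambda)$. W.h.p. every jump inside a core has weight at least $cW_n$.*

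By Lemma A.7, some weight within $R_n$ of each change-point is $O_{\mathbb P}(\Lambda)$. Since $u$ moves by at most one per step, the first claim follows. By the same lemma, there is a deterministic $g_n\to\infty$ with $g_n\Lambda\le n$ such that w.h.p. all weights inside the cores exceed $C_4g_n\Lambda$. Apply Lemma A.5(i) with $A=g_n\Lambda$ and $s_0=C_0A^{-1}\log n$. It shows that a jump inside a core has $D_i\ge2\Lambda^2/\log n$. By (11), its weight is at least $cW_n$.

*(b) If $I_k\ll W_n^2$, then w.h.p. there is no jump inside the $k$-th core.*

Take $A=\min(cW_n/C_4,I_k)$ and $s_0=A/I_k$. Then $A\gg\Lambda$ and $A^2\gg I_k$. By Lemma A.2(i), the event $E(A,s_0)$ holds on phase $k$ w.h.p. Lemma A.5(i) now excludes all jumps.

*(c) On a core without jumps, $\|e\|=O_{\mathbb P}(\Lambda/I_k+I_k^{-1/2})$.*

Apply Lemma A.2(i) on phase $k$ and then Lemma A.5(ii), with $A=g_n(\Lambda+\sqrt{I_k})$ and $s_0=A/I_k$, where $g_n$ diverges arbitrarily slowly.

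Since $W_n^2\gg n$, fact (b) applies to every core. Fact (c) then gives the coefficient rates. These rates and (A3) force a jump between any two consecutive cores. Thus $d_H(\hat{\mathcal A},\mathcal A^*)\le R_n$ w.h.p. As $R_n$ may diverge arbitrarily slowly, the distance is $O_{\mathbb P}(1)$. ∎

**Proof of Theorem 4.2.** *(i)* Choose $c_0>0$ with $6c_0<1/(2+2\gamma)<1/2-c_0$. We claim that w.h.p., for all $\Lambda\le MN_n$, every interval of length $n^{1-\nu}$ contains an index with
$$\|\check\theta_i\|_\infty\ge c\log n/(MN_n). \tag{24}$$
For $\Lambda\ge n^{c_0}$ this follows from Theorem 3.1(ii), with $c$ independent of $M$.

For $\Lambda<n^{c_0}$, consider adjacent intervals $J_1,J_2$ of length $L=\lceil n^{3c_0}\rceil$ in one phase. The first coordinate of $Z(J_1,J_2)$ is a sum of independent, centered, bounded variables with total variance at least $cL$. By the central limit theorem and Chebyshev's inequality, the event
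$$\|Z(J_1,J_2)\|\ge\sqrt L,\qquad \Big\|\sum_{J_1}\xi_i\Big\|\le C\sqrt L$$
has probability bounded below. By independence, w.h.p. every interval of length $n^{1-\nu}$ contains such a pair.

Since $\|u\|\le\Lambda=o(\sqrt L)$, Lemma A.8 shows that $\check\beta$ cannot stay within $1/L$ of a constant on $J_1\cup J_2$. It therefore has a jump of norm at least $1/(2L^2)$. By the choice of $c_0$, this gives (24).

At the indices (24), the adaptive weights are at most
$$MN_n\,\{MN_n/(c\log n)\}^\gamma=CM^{1+\gamma}\sqrt n ,$$
whatever $d_n$ is. Fix two adjacent intervals $J_1,J_2$ of length $\lfloor I_{\max}/8\rfloor$ at the center of the longest phase. Move each of their three endpoints by at most $n^{1-\nu}$ to an index satisfying (24). This changes $Z(J_1,J_2)$ by $o_{\mathbb P}(\sqrt n)$, uniformly over all such moves.

If $\hat\beta$ is constant on the middle third of the phase, Lemma A.8 applies to the moved intervals, because $\max_l\|S_l\|=O_{\mathbb P}(\sqrt n)$. For the original deterministic intervals we obtain
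$$\|Z(J_1,J_2)\|\le CM^{1+\gamma}\sqrt n+o_{\mathbb P}(\sqrt n).$$
The central limit theorem for the first coordinate gives (4).

*(ii)* Suppose that the model is recovered with a small accuracy $\delta$. For each $k$, the jumps within $I_{\min}/4$ of $t_k$ then add up to a vector within $2\delta$ of $\Delta_k$. We show that some jump has weight at most $CI_{\min}$.

If the short phase in (A5) is the first or the last one, this follows from $u_1=u_{n+1}=0$ and $\|u_{l+1}-u_l\|\le1$.

Otherwise, take a jump near one of its ends, with weight $w>2I_{\min}$. On the phase and on the neighborhoods of both ends, $u$ stays within $2I_{\min}$ of its value at this jump. All jumps near either end thus lie in one convex cone of half-angle $\arcsin(2I_{\min}/w)$, and so do their two sums. For small $\delta$, assumptions (A3) and (A5) force $w\le CI_{\min}$.

By Lemma A.6, on $\Omega_n$ either $\Lambda\le C\log n$ or all weights are at least $c\Lambda$. Recovery therefore implies $\Lambda\le C(I_{\min}+\log n)\le CMN_n$ for large $n$. It also implies that the middle third of the longest phase has no jump. Part (i) completes the proof, after enlarging $C$. ∎

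**Proof of Corollary 4.1.** If $I_{\min}\gg N_n$, apply Theorem 4.1. Otherwise $I_{\min}\le MN_n$ along a subsequence, for some $M$. On that subsequence, Theorem 4.2(ii) keeps the probability of recovery away from one. ∎

**Proof of Theorem 4.3.** Since $\log(n/\Lambda^2)\sim\frac{\gamma}{1+\gamma}\log n$, we have
$$W:=\Lambda s_n^{-\gamma}\sim z\sigma\sqrt n,\qquad W_n\asymp\sqrt n .$$
Facts (a)–(c) from the proof of Theorem 4.1 apply. By (c), the event in the theorem differs by an event of vanishing probability from the event that no core contains a jump. By (b), the phases with $\pi_k=0$ may be ignored.

Let $J=[a,b]$ be a core with $\pi_k>0$. Apply Lemma A.5(i) with $A=cW_n/C_4$ and $s_0=C_0A^{-1}\log n$. It shows that w.h.p. every jump inside $J$ has $D_i\ge cn/\log n\ge\Lambda^2$. By Theorem 3.1(i), these jumps have weights at least $(1-o_{\mathbb P}(1))W$.

We now use a primal–dual witness argument, as in [13]. Let $y$ minimize
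$$\sum_J\rho_\tau(\varepsilon_i-x_i^\top y)-(u_{b+1}-u_a)^\top y .$$
A minimizer exists w.h.p., by (A1) and (a). There are then scores $\psi'_i$ at $y$ such that $u'_l=u_a+\sum_{a\le i<l}x_i\psi'_i$ satisfies $u'_{b+1}=u_{b+1}$. For any such $y$ and $\psi'$, Lemma A.8, (A4) and (a) give, uniformly in $l$,
$$u'_l=\mathcal S_l+o_{\mathbb P}(\sqrt n),\qquad \mathcal S_l=S_l-S_a-\frac{l-a}{|J|}(S_{b+1}-S_a). \tag{25}$$

Apply (5) to $u-u'$ and $e-y$. The boundary terms vanish and scores are monotone, so
$$0\ge\sum_{a<l\le b}(w_l-\|u'_l\|)\,\|\hat\beta_l-\hat\beta_{l-1}\| .$$
Fix $\eta>0$. Outside an event of vanishing probability, $\max_l\|\mathcal S_l\|\le(1-\eta)W$ therefore implies that there is no jump inside $J$.

Conversely, if there is no jump inside $J$, then (25) holds for $u$ itself. By Theorem 3.1(iii), w.h.p. every interval of length $n^{1-\nu}$ contains an index with $\|u_l\|\le w_l\le(1+\eta)W$. On such intervals $\mathcal S$ oscillates by $o_{\mathbb P}(\sqrt n)$. Hence $\max_l\|\mathcal S_l\|\le(1+2\eta)W$, again outside an event of vanishing probability.

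By (A4) and the functional central limit theorem, $\max_l\|\mathcal S_l\|/(\sigma\sqrt n)$ converges in law to $\sqrt{\pi_k}\sup_t\|\Sigma^{1/2}\mathbb B(t)\|$. This limit has a continuous distribution function, being the norm of a nonzero centered Gaussian element of a separable Banach space [14]. The variables for different cores are independent. Letting $\eta\to0$ proves the theorem. ∎
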